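# How Far to Roll Out Your Model: The Effective Discount of Branched Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Short model rollouts branched from real states work well in practice. Yet the standard analysis credits a rollout of length $k$ with a factor $\gamma^k$, which is close to one unless $k$ is comparable to the task horizon. We determine what such rollouts are worth to the critic trained on them. If the value class is Bellman complete from depth $\tau$ onward, then $\gamma$ is replaced by the effective discount $\gamma\cos\frac{\pi}{\tau+1}$. Temporal-difference learning attains this rate, and tolerates model bias, once transitions are weighted geometrically by depth. No learner that sees one-step feature transitions has a better rate, even with a perfect model and unlimited data. More generally, we find the exact rate for every finite spectrum of dynamics that the critic fails to represent, and the tradeoff between rollout length and multi-step targets. For environments with short memory, we obtain a policy optimization guarantee in which neither the rollout length nor the tolerated model error depends on the horizon.

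## 1 Introduction

Model-based policy optimization (MBPO; Janner et al., 2019) trains an off-policy actor-critic on short model rollouts started from replay states. The aim is to make the model's horizon independent of the task's. Empirically this succeeds, with rollouts of 1 to 25 steps on 1000-step tasks. The accompanying theory does not explain the success. Its off-policy term decays as $\gamma^k$, and it concerns the return of a branched trajectory rather than the bootstrapped critic that the algorithm learns.

We ask how long a rollout must be for that critic to be correct. Two classical answers lie at opposite extremes. A Bellman complete class needs no rollouts, because off-policy data suffice. An arbitrary class needs essentially on-policy data, and hence rollouts as long as the task.

Our main result is the exact law between these extremes. Suppose a linear critic has feature coverage $\kappa$ and is closed under $t$-step Bellman backups for all $t\ge\tau$, where $\tau\geq2$. Then the shortest rollout from whose one-step transitions the value function can always be recovered has length

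$$
k=(1+o(1))\,\frac{\log\kappa}{2\log\dfrac{1}{\gamma\cos\frac{\pi}{\tau+1}}}\qquad(\kappa\to\infty).
$$

For large $\tau$ and $\gamma$ near one, the denominator is about $2(1-\gamma)+\pi^2/\tau^2$. The necessary length therefore stops growing with the task horizon, and saturates at the *square* of the completeness depth. The upper bound is attained by MBPO's critic update with one change to its sampling weights. The lower bound covers every choice of weights and every other one-step method. With $m$-step targets, as in value expansion, $\tau^2$ becomes $\tau^2/m$.

## 2 Related work

Training on model transitions from real states goes back to Dyna (Sutton, 1990). Sutton et al. (2008) relate the convergence of linear Dyna to a numerical radius. Van Hasselt et al. (2019) show that model transitions from replayed states can make temporal-difference (TD) learning diverge, while Voelcker et al. (2025) use such transitions to stabilize it. Sims et al. (2024) identify bootstrapping from the last state of a truncated rollout as a source of failure. These works do not determine the necessary rollout length.

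The two extremes are well understood. Off-policy evaluation succeeds under Bellman completeness (Munos and Szepesvári, 2008; Ghosh and Bellemare, 2020), and on-policy TD converges for all linear features (Tsitsiklis and Van Roy, 1997). The geometric weighting we use is that of generalized emphatic TD, for which Hallak et al. (2016) prove contraction when the decay rate exceeds $\gamma^2$. That is the case $\tau=\infty$ of our threshold.

Realizability and feature coverage alone do not suffice off-policy (Wang et al., 2021; Amortila et al., 2020). Perdomo et al. (2023) characterize when linear estimators succeed on a given data distribution. We determine how much simulation produces such a distribution. Restricting a learner to see states through its value class follows Sun et al. (2019).

Our upper bound uses classical operator theory. The constant $\cos\frac{\pi}{\tau+1}$ is the bound of Haagerup and de la Harpe (1992) for nilpotent contractions. Its extension to other spectra rests on Clark (1972), Gau and Wu (1998) and Mirman (1998). We reprove what we need. Our contribution is the reduction of branched rollouts to this problem, its statistical consequences, and the matching lower bounds.

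## 3 Background

Consider an MDP with rewards in $[-1,1]$, discount $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. Fix a policy and write $x=(s,a)$. Let $p(r,x'|x)$ be the joint law of the reward and next pair, let $Pf(x)=E[f(x')|x]$, and let $Q$ be the policy's action-value function.

A *branched rollout* draws $x_0$ from a replay distribution $\mu$ and runs a model $\hat p$ for $k$ steps. As in the last bound of Janner et al., model error is measured under the current policy:

$$
\epsilon_m=\max_{t<k}E_{x\sim\mu P^t}\,D_{TV}\big(p(\cdot|x),\hat p(\cdot|x)\big).
$$

The critic class $\mathcal F$ is a linear space of bounded functions containing the constants and $Q$. Constants do not affect action choices, so we measure size by $|f|_{\rm sp}=\inf_c\sup_x|f(x)-c|$. The replay distribution has *coverage* $\kappa\ge1$ if

$$
|f|_{\rm sp}^2\le\kappa\operatorname{Var}_\mu f\quad\text{for all }f\in\mathcal F.
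$$

This is a condition on features, and requires no bound on density ratios.

**Definition 3.1.** Let $q(z)=\prod_{i=1}^n(z-\lambda_i)$, $n\ge1$, be a real polynomial with $|\lambda_i|\le1$ whose roots on the unit circle are simple. The class $\mathcal F$ has *type $q$* if there is a finite-dimensional subspace $U\subseteq\mathcal F$, containing the constants, such that

$$
PU\subseteq U\qquad\text{and}\qquad q(P)\mathcal F\subseteq U.
$$

The subspace $U$ is the part of the dynamics that the critic represents exactly. It may contain arbitrarily slow modes, and the learner need not know it. The $\lambda_i$ are the remaining modes. Every class on a finite MDP has a type.

The main example is $q=z^\tau$. It is equivalent to $P^t\mathcal F\subseteq\mathcal F$ for all $t\ge\tau$, as one sees by taking $U=\sum_{t\ge\tau}P^t\mathcal F$. Since $Q\in\mathcal F$, this says that $\mathcal F$ is closed under $t$-step Bellman backups for $t\ge\tau$. We call this *completeness at depth $\tau$*. Depth one is ordinary Bellman completeness.

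Let $\phi$ be a feature vector that spans $\mathcal F$ together with the constants. An *$m$-step learner* is any procedure that estimates the coefficients of $Q$ from the exact laws of the windows

$$
\big(\phi(x_t),r_t,\phi(x_{t+1}),\dots,r_{t+m-1},\phi(x_{t+m})\big),\qquad 0\le t\le k-m,
$$

each labelled by its depth $t$, under a perfect model. One-step learners include the infinite-data versions of TD, least-squares TD and gradient TD, under any reweighting by depth, features or TD error.

## 4 The effective discount of branched rollouts

### 4.1 Between Bellman completeness and on-policy sampling

Give depth $t$ the weight $\beta^t$, where $0<\beta<1$. Without truncation or model error, the critic is trained on

$$
\nu=(1-\beta)\sum_{t\ge0}\beta^t\mu P^t .
$$

Define

$$
\Phi_\beta(\theta)=\theta+\sum_{i=1}^n\int_0^\theta\frac{1-\beta|\lambda_i|^2}{|e^{\mathrm i\omega}-\sqrt\beta\lambda_i|^2}\,d\omega .
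$$

This function increases from $0$ to $(n+1)\pi$ on $[0,\pi]$. Let $\theta_\beta$ solve $\Phi_\beta(\theta_\beta)=\pi$, and put

$$
\rho(\beta)=\frac{\gamma\cos\theta_\beta}{\sqrt\beta},\qquad
\gamma_q=\sup\{\sqrt\beta:\rho(\beta)\ge1\},
$$

with $\sup\emptyset=0$. We call $\gamma_q$ the *effective discount*. It satisfies $\gamma_q<\gamma$, and by continuity $\rho(\gamma_q^2)=1$ when $\gamma_q>0$.

For $q=z^\tau$ we have $\Phi_\beta(\theta)=(\tau+1)\theta$, so

$$
\gamma_q=\gamma\cos\frac{\pi}{\tau+1}.
$$

In general, bounding the integrands gives $\gamma_q\le\gamma\cos\frac{\pi}{\tau_q+1}$ with $\tau_q=\sum_i\frac{1+|\lambda_i|}{1-|\lambda_i|}$.

**Theorem 4.1.**

(a) *If $\mathcal F$ has type $q$, then every $v\in\mathcal F$ orthogonal to $U$ in $L^2(\nu)$ satisfies*

$$
\gamma\langle Pv,v\rangle_\nu\le\rho(\beta)\langle v,v\rangle_\nu. \tag{1}
$$

*For every $q$ and $\beta$, equality holds in some instance with $v\neq0$.*

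(b) *Suppose instead that any two rows of $P^\tau$ are within total variation $1/8$. Then (1) holds for every class $\mathcal F$, with $U$ the constants and $\rho(\beta)=\gamma\beta^{-1/2}\cos\frac{\pi}{3\tau}$.*

*Proof.* See Appendix A.1.

### 4.2 Short rollouts with model bias

Assume either case of Theorem 4.1. Choose $\beta$ with $\rho(\beta)<1$; in case (a), any $\beta\in(\gamma_q^2,1)$ works. Put $\Delta=\min\{1,1-\rho(\beta)\}$.

Draw $N$ independent transitions from $k$-step model rollouts, choosing depth $t<k$ with probability proportional to $\beta^t$. Write $\hat E$ for their empirical mean. The critic regresses onto one-step targets and averages the result into a target function:

$$
Q_{j+1}=(1-\alpha)Q_j+\alpha\,\operatorname*{argmin}_{f\in\mathcal F}\hat E\big(f(x)-r-\gamma Q_j(x')\big)^2. \tag{2}
$$

Below, $c$ and $C$ denote positive absolute constants.

**Theorem 4.2.** *Let $\mathcal F$ have dimension $d$ and coverage $\kappa$. Let $L=1$ if $U$ consists of the constants, and $L=H$ otherwise. Set*

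$$
\Gamma=\frac{L\kappa}{\beta(1-\beta)\Delta},\qquad
\xi=\frac{\epsilon_m}{1-\beta}+\sqrt{\frac{d+\log(1/\delta)}{N}}.
$$

*If $\Gamma(\beta^k+\xi)\le c$, the following holds with probability at least $1-\delta$. For all sufficiently small $\alpha>0$, iteration (2) converges from every initialization to the same limit $\hat Q$, and*

$$
|\hat Q-Q|_{\rm sp}\le C\,\Gamma\xi\,(1+|Q|_{\rm sp}).
$$

*With a perfect model and exact expectations, $\hat Q=Q$.*

*Proof.* See Appendix A.2.

The structural assumptions concern only the true dynamics. The model need not have any type, and need not mix.

The same rate holds for nonlinear classes, with no coverage assumption. The estimator is a centered form of the minimax method of Uehara et al. (2020).

**Theorem 4.3.** *Let $U$ be the constants. Let $\mathcal G\subseteq\mathcal F$ be any finite class containing $Q$, with $|g|_{\rm sp}\le B$ on $\mathcal G$ and $B\ge1$. Let $\hat Q\in\mathcal G$ minimize*

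$$
\max_{g,g'\in\mathcal G}\Big|\widehat{\operatorname{Cov}}\big(f(x)-r-\gamma f(x'),\ g(x)-g'(x)\big)\Big|
$$

*over $f\in\mathcal G$. Define $\xi$ as above with $d=\log(2|\mathcal G|)$. With probability at least $1-\delta$,*

$$
\operatorname{Var}_\mu(\hat Q-Q)\le\frac{CB^2(\beta^k+\xi)}{(1-\beta)\Delta}.
$$

*Proof.* See Appendix A.3.

### 4.3 The rate cannot be improved

**Theorem 4.4.** *Suppose $\gamma_q>0$. There is a constant $C_{q,\gamma}$ such that, for every $k\ge1$, there are two environments with the following properties.*

1. *They share $P$, $\mu$ and a class $\mathcal F=\operatorname{span}\{1,\phi\}$ of type $q$, with $U$ the constants.*
2. *The feature satisfies $|\phi|\le1$ and $\operatorname{Var}_\mu\phi\ge\gamma_q^{2k}/(C_{q,\gamma}k)$.*
3. *Their value functions are $\phi$ and $-\phi$.*
4. *For every $t<k$, the law of $(\phi(x_t),r_t,\phi(x_{t+1}))$ is the same in both.*

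*Proof.* See Appendix A.4.

A one-step learner therefore cannot determine even the sign of $Q$. Let $k_m(\kappa)$ be the least rollout length at which some $m$-step learner recovers $Q$ on every finite-dimensional instance of type $q$ and coverage $\kappa$.

**Corollary 4.5.** *For fixed $q$ and $\gamma$ with $\gamma_q>0$,*

$$
\lim_{\kappa\to\infty}\frac{k_1(\kappa)}{\log\kappa}=\frac1{2\log(1/\gamma_q)}.
$$

*Proof.* For every $\beta\in(\gamma_q^2,1)$, Theorem 4.2 gives $k_1(\kappa)\le\log\kappa/\log(1/\beta)+O(1)$. By Theorem 4.4, recovery is impossible whenever $C_{q,\gamma}k\gamma_q^{-2k}\le\kappa$. ∎

The same comparison fixes the rollout length in terms of model error. With enough samples, Theorem 4.3 reaches squared error $O(\epsilon_m)$ at $k=\lceil\log(1/\epsilon_m)/\log(1/\beta)\rceil$. Theorem 4.4, with $\mathcal G=\{\pm\phi\}$, gives the converse. As $\epsilon_m\to0$, the shortest rollout achieving this accuracy has length

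$$
k^*=(1+o(1))\,\frac{\log(1/\epsilon_m)}{2\log(1/\gamma_q)}.
$$

### 4.4 Value expansion

Rollouts can also supply multi-step targets (Feinberg et al., 2018). The next result gives the rate of exchange between the two uses of a model.

**Theorem 4.6.** *Let $q=z^\tau$ and $1\le m\le\tau/4$. As $\kappa\to\infty$,*

$$
\frac{(1-o(1))\log\kappa}{2\log(1/\gamma)+40m/\tau^2}\ \le\ k_m(\kappa)\ \le\ \frac{(1+o(1))\log\kappa}{2\log(1/\gamma)+4m/\tau^2}.
$$

*Proof.* See Appendix A.5.

On long-horizon tasks, the product of rollout length and target length must thus be of order $\tau^2\log\kappa$.

## 5 Policy optimization with depth-weighted rollouts

**Model usage.** MBPO gives all depths equal weight. No rollout length makes that choice safe. For $k\ge3$, consider a chain with zero rewards whose state records the depth. Let the feature be a random sign at depth $0$. At depth $k-1$ draw a fresh sign $\sigma$, and let the feature be $2\sigma$ there and $4\sigma$ at depth $k$. Set it to zero elsewhere.

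Here $P^2\phi=0$ and $\kappa=16$. With equal weights and exact expectations, (2) multiplies the coefficient of $\phi$ by $1-\alpha+8\alpha\gamma/5$, so it diverges when $\gamma>5/8$. This is a linear instance of the failure described by Sims et al. (2024). Geometric weights remove it for large $k$, by Theorem 4.2.

**Policy update.** For a finite action set $\mathcal A$, we use the exponential-weights update of Even-Dar et al. (2009) and Abbasi-Yadkori et al. (2019).

**Algorithm 1.** Let $\pi_1$ be uniform, $\beta=\cos\frac\pi{3\tau}$ and $\lambda=\tau^{-1}\sqrt{\log|\mathcal A|/J}$. For $j=1,\dots,J$:

1. Collect real data, and update the replay buffer and the model.
2. Draw $N$ transitions from $k$-step branched rollouts of $\pi_j$, with depth weights $\beta^t$.
3. Compute the limit $\hat Q_j$ of (2).
4. Set $\pi_{j+1}(a|s)\propto\pi_j(a|s)\exp(\lambda\hat Q_j(s,a))$.

Let $\eta[\pi]$ denote the true discounted return.

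**Theorem 5.1.** *Suppose that at every iteration $Q^{\pi_j}\in\mathcal F$, coverage is at most $\kappa$, and model error is at most $\epsilon_m$. Suppose also that $P_{\pi_j}^\tau$ either maps $\mathcal F$ to constants or satisfies the condition of Theorem 4.1(b). If*

$$
k\ge C\tau^2\log(2\kappa\tau),\qquad
\varepsilon:=\kappa\tau^7\Big(\epsilon_m+\sqrt{\tfrac{d+\log(J/\delta)}N}\Big)\le c,
$$

*then with probability at least $1-\delta$, for every policy $\pi^*$,*

$$
\frac{1-\gamma}J\sum_{j=1}^J\big(\eta[\pi^*]-\eta[\pi_j]\big)\le C\tau\sqrt{\frac{\log|\mathcal A|}J}+C\varepsilon.
$$

*Proof.* See Appendix A.6.

The left side is the loss per step against any competitor. Neither the conditions on $k$ and $\epsilon_m$ nor the right side involves $\gamma$.

## 6 Discussion

A branched rollout discounts the mismatch of its start states at rate $\gamma_q$. This rate depends only on $\gamma$ and the modes that the critic fails to represent. It is zero for Bellman complete classes and approaches $\gamma$ as the completeness depth grows. For $\gamma=0.99$ and $\tau=5$ it is about $0.857$, which shortens the asymptotically necessary rollout by a factor of about fifteen.

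These are worst-case results, and we have not measured $\tau$ for trained networks. They assume exact realizability and a bound on model error along the rollouts. The polynomial factors are not optimized, and we do not claim that $\tau^2$ is necessary for mixing environments. The lower bounds do not cover learners that pair rewards with raw states or branch twice from one simulated state.

# Appendices

## A Proofs of the main results

Write $S$ for the left shift on sequences, $a_i=\sqrt\beta\lambda_i$, and $q_\beta(z)=\prod_i(z-a_i)$. If $q_\beta(S)y=0$, then $h_t=\beta^{-t/2}y_t$ solves $q(S)h=0$. Every such $h$ is bounded, by the condition on the roots of $q$.

### A.1 Proof of Theorem 4.1

Since $\beta\nu P\le\nu$, Jensen's inequality shows that $T=\sqrt\beta P$ is a contraction on $L^2(\nu)$. Let $\Pi_\perp$ project onto $U^\perp$, and let $A=\Pi_\perp T$ act on $U^\perp$. Invariance of $U$ gives $A^t=\Pi_\perp T^t$ there.

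For $v\in\mathcal F\cap U^\perp$, define $y_t=(I-A^*A)^{1/2}A^tv$. This is the standard shift model of a contraction. If $A^tv\to0$, telescoping gives

$$
\sum_{t\ge0}\langle y_{t+j},y_t\rangle=\langle A^jv,v\rangle\qquad(j\ge0). \tag{3}
$$

**(a)** We have $q_\beta(A)v=\beta^{n/2}\Pi_\perp q(P)v=0$. As $|a_i|<1$, this implies $A^tv\to0$. It also implies that each coordinate of $(y_t)$ in an orthonormal basis solves $q_\beta(S)y=0$. Apply Lemma B.1 to each coordinate and sum. By (3), $\langle Tv,v\rangle\le\cos\theta_\beta\,\|v\|^2$, which is (1).

For equality, take the extremal sequence $y$ of Lemma B.1. Use states $(\sigma,t)$ with $\sigma=\pm1$, transitions $(\sigma,t)\to(\sigma,t+1)$, and $\mu$ uniform on $(\pm1,0)$. The function $v(\sigma,t)=\sigma\beta^{-t/2}y_t$ has mean zero, satisfies $q(P)v=0$, and attains (1).

**(b)** By Cauchy–Schwarz against the measure $|P^\tau(x,\cdot)-P^\tau(\tilde x,\cdot)|$, whose mass is at most $1/4$,

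$$
\big(P^\tau f(x)-P^\tau f(\tilde x)\big)^2\le\tfrac14\big(P^\tau f^2(x)+P^\tau f^2(\tilde x)\big).
$$

Averaging over independent $x,\tilde x\sim\nu$ gives $\operatorname{Var}_\nu(P^\tau f)\le\frac14\beta^{-\tau}\|f\|^2$. Hence $\|A^\tau\|\le1/2$, and (3) applies.

Take $\|v\|=1$ and extend $y$ by zero to negative times. Its shifts are unit vectors. Consecutive shifts make the angle $\arccos\langle Av,v\rangle$, and shifts $\tau$ apart make an angle of at least $\pi/3$. The triangle inequality for angles gives $\langle Av,v\rangle\le\cos\frac\pi{3\tau}$. ∎

### A.2 Proof of Theorem 4.2

Work with complex functions modulo constants, using the inner product $\operatorname{Cov}_\nu$ and its norm $\|\cdot\|$. Let $\Pi$ and $\Pi_U$ project onto $\mathcal F$ and $U$. Put $\kappa'=\kappa/(1-\beta)$ and $b=\beta^{-1/2}$.

We have $\|P\|\le b$. Since $\nu\ge(1-\beta)\mu$, we also have $|f|_{\rm sp}\le\sqrt{\kappa'}\|f\|$ on $\mathcal F$. This bound and the real part of (1) extend to complex functions by separating real and imaginary parts.

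**A resolvent bound.** Let $\operatorname{Re}z\ge1$, $f\in\mathcal F$ and $h=\Pi(z-\gamma P)f$. We claim

$$
|f|_{\rm sp}\le\frac{5L\sqrt{\kappa'}}{\beta\Delta|z|}\,\|h\|. \tag{4}
$$

Write $f=u+v$ with $u\in U$ and $v\perp U$. If $v\neq0$, invariance of $U$ gives $\langle h,v\rangle=(z-\zeta)\|v\|^2$, where $\zeta=\gamma\langle Pv,v\rangle/\|v\|^2$. By (1), $|z-\zeta|\ge\Delta$. Also $|\zeta|\le b$, so $|z|\le(1+b)|z-\zeta|/\Delta$. Therefore

$$
\|v\|\le\frac{1+b}{\Delta|z|}\|h\|.
$$

This proves (4) when $U$ is the constants. Otherwise, use $(z-\gamma P)u=\Pi_U(h+\gamma Pv)$. Since $P$ does not increase $|\cdot|_{\rm sp}$,

$$
\frac{|z|}H|u|_{\rm sp}\le|(z-\gamma P)u|_{\rm sp}\le\sqrt{\kappa'}\big(\|h\|+b\|v\|\big).
$$

Adding the two bounds and using $2+2b+b^2\le5/\beta$ proves (4).

**Convergence.** Condition on the event of Lemma B.3, and put $\bar\xi=\xi+\beta^k$. For nonconstant $f\in\mathcal F$, the empirical variance is at least $(1-C\kappa'\bar\xi)\|f\|^2>0$. So the regression in (2) has a unique solution.

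Let $Mf$ be the empirical regression of $\gamma f(x')$ on $\mathcal F$. On constants, $M$ has eigenvalue $\gamma$. Suppose that, modulo constants, $Mf=zf$ with $f\ne0$ and $\operatorname{Re}z\ge1$. Then

$$
\widehat{\operatorname{Cov}}\big(zf(x)-\gamma f(x'),g(x)\big)=0\quad\text{for all }g\in\mathcal F.
$$

Take $g=h$. Lemma B.3 gives $\|h\|\le C\bar\xi|z|\sqrt{\kappa'}\,|f|_{\rm sp}$. By (4), $|f|_{\rm sp}\le C\Gamma\bar\xi|f|_{\rm sp}$, a contradiction for small $c$.

Every eigenvalue of $M$ thus has real part below one. For small $\alpha$, the matrix $(1-\alpha)I+\alpha M$ has spectral radius below one, so (2) converges to its unique fixed point.

**Error.** Put $f=\hat Q-Q$. The fixed-point equation gives, for $g\in\mathcal F$,

$$
\widehat{\operatorname{Cov}}\big(f(x)-\gamma f(x'),g(x)\big)=-\widehat{\operatorname{Cov}}\big(Q(x)-r-\gamma Q(x'),g(x)\big).
$$

The covariance on the right vanishes under the true dynamics, for any distribution of $x$. Apply Lemma B.3 with $D_k$ on the right and $D_\infty$ on the left. With $z=1$ and $g=h$, this gives

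$$
\|h\|\le C\sqrt{\kappa'}\big(\xi(1+|Q|_{\rm sp})+\bar\xi|f|_{\rm sp}\big).
$$

Substitute into (4) and absorb the last term. Finally, with a perfect model and exact expectations, $Q$ itself is a fixed point. ∎

### A.3 Proof of Theorem 4.3

By Lemma B.3, each covariance in the objective is within $CB^2(\beta^k+\xi)$ of its value under $D_\infty$. For $f=Q$ those values are zero. By minimality, for $f=\hat Q$ they are at most $2CB^2(\beta^k+\xi)$.

Take $g=\hat Q$, $g'=Q$ and $e=\hat Q-Q$. By (1),

$$
(1-\beta)\Delta\operatorname{Var}_\mu e\le\Delta\operatorname{Var}_\nu e\le\operatorname{Cov}_\nu(e-\gamma Pe,e)\le2CB^2(\beta^k+\xi).\qquad∎
$$

### A.4 Proof of Theorem 4.4

Put $\beta=\gamma_q^2$. Take the extremal sequence $y$ of Lemma B.1 with $\sum_j y_j^2=1$, and set $h_j=\beta^{-j/2}y_j$. Then

$$
\sum_j\beta^jh_j^2=1,\qquad\sum_j\beta^jh_jh_{j+1}=\frac{\cos\theta_\beta}{\sqrt\beta}=\frac1\gamma .
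$$

Since $h_0\ne0$, Lemma B.2 applies to $(h_j,0)$ with $m=1$ and $w=(1/h_0,0)$. ∎

### A.5 Proof of Theorem 4.6

**Upper bound.** Group the rollout into blocks of $m$ steps. The resulting process has kernel $P^m$, discount $\gamma^m$, and completeness depth $\lceil\tau/m\rceil$. Its rewards can be rescaled to $[-1,1]$. Since $\lceil\tau/m\rceil+1\le3\tau/(2m)$ and $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, its effective discount is at most $\gamma^me^{-2m^2/\tau^2}$. Apply Corollary 4.5 and multiply the length by $m$.

**Lower bound.** Put $\omega=\pi/(\tau+1)$ and $s=e^{-2\omega^2m}$. We construct an autocorrelation sequence that equals $s^{|j|}$ for $|j|\le m$ and vanishes for $|j|\ge\tau$.

Let $u_i=\sqrt{2/(\tau+1)}\sin(i\omega)$ for $1\le i\le\tau$, and $u_i=0$ otherwise. Its autocorrelation $K(j)=\sum_iu_iu_{i+j}$ has a nonnegative Fourier series and vanishes for $|j|\ge\tau$. For $0\le j\le m$,

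$$
K(j)=\frac{(\tau+1-j)\cos j\omega+\sin j\omega\cot\omega}{\tau+1}\ge\frac34\cos\frac\pi4>\frac12 .
$$

The recurrence for sines gives, for $1\le j\le m$,

$$
K(j+1)-2K(j)+K(j-1)=u_1u_j-2(1-\cos\omega)K(j).
$$

Since $\sin\omega\le2(1-\cos\omega)/\omega$, we have

$$
0\le u_1u_j\le\tfrac4\pi(1-\cos\omega)\sin j\omega\le1-\cos\omega .
$$

These second differences therefore lie in $[-\omega^2,0]$. Together with $K(0)-K(1)\le\omega^2/2$, this gives

$$
K(m-1)/K(m)<1+2\omega^2m\le1/s.
$$

Define $g(j)=s^j-s^mK(j)/K(m)$ for $0\le j\le m$, and $g(j)=0$ for $j>m$. Then $g(m)=0$ and $g(m-1)>0$. Its second differences $b_l=g(l+1)-2g(l)+g(l-1)$ are positive for $1\le l\le m$. As in Pólya's criterion,

$$
g(|j|)=\sum_{l=1}^mb_l\,(l-|j|)_+ .
$$

Each triangle has a nonnegative Fourier series, and the first has a constant one. Hence

$$
\varrho(j)=g(|j|)+s^mK(j)/K(m)
$$

has a strictly positive Fourier series. It equals $s^{|j|}$ for $|j|\le m$ and vanishes for $|j|\ge\tau$.

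Let $y^{(1)}_j=\epsilon s^j$ for $0\le j<m$, and zero otherwise. For small $\epsilon>0$, subtracting its autocorrelation from $\varrho$ leaves a nonnegative Fourier series. By the Fejér–Riesz theorem, the remainder is the autocorrelation of a real sequence $y^{(2)}$ supported on $\{0,\dots,\tau-1\}$.

Put $\beta=\gamma^2s^2$ and $h_j=\beta^{-j/2}(y_j^{(1)},y_j^{(2)})$. Then $\sum_j\beta^j\langle h_j,h_{j+l}\rangle=\beta^{-l/2}s^l=\gamma^{-l}$ for $l\le m$. So Lemma B.2 applies with $w=(1/\epsilon,0)$.

Recovery is thus impossible when $\kappa\ge C'k\beta^{-k}$, where $C'$ does not depend on $k$. It remains to note that $\log(1/\beta)\le2\log(1/\gamma)+40m/\tau^2$. ∎

### A.6 Proof of Theorem 5.1

In both cases $U$ is the constants, and (1) holds with $\rho\le\sqrt\beta$. Since $\beta\ge1/2$ and $1-\beta\ge c/\tau^2$, we have $\Gamma\le C\kappa\tau^4$.

Also $|Q^{\pi_j}|_{\rm sp}\le2\tau$. In the first case, this follows by unrolling the Bellman equation $\tau$ times. In the second, $P^\tau$ contracts $|\cdot|_{\rm sp}$ by $1/8$, and we sum the series for $Q^{\pi_j}$.

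Theorem 4.2 and a union bound give $|\hat Q_j-Q^{\pi_j}|_{\rm sp}\le C\varepsilon$ for all $j$, and hence $|\hat Q_j|_{\rm sp}\le3\tau$.

Let $d^*$ be the normalized discounted state occupancy of $\pi^*$. The performance difference identity (Kakade and Langford, 2002) states

$$
(1-\gamma)(\eta[\pi^*]-\eta[\pi_j])=E_{s\sim d^*}\big\langle\pi^*(\cdot|s)-\pi_j(\cdot|s),\,Q^{\pi_j}(s,\cdot)\big\rangle .
$$

Replacing $Q^{\pi_j}$ by $\hat Q_j$ costs at most $2C\varepsilon$. At each state, the regret of exponential weights is at most $\log|\mathcal A|/\lambda+\lambda J(6\tau)^2/8$. Sum over $j$ and divide by $J$. ∎

## B Useful lemmas

**Lemma B.1 (Extremal autocorrelation).** *Every real solution of $q_\beta(S)y=0$ satisfies*

$$
\sum_{t\ge0}y_ty_{t+1}\le\cos\theta_\beta\sum_{t\ge0}y_t^2 .
$$

*Equality holds for a solution with $y_0\ne0$.*

*Proof.* We use Clark's orthogonal basis. Let $\mathcal K$ be the space of functions $R(z)/\prod_i(1-a_iz)$ with $R$ a polynomial of degree at most $n$. Give it the normalized $L^2$ inner product of the unit circle. The generating functions $Y=\sum_ty_tz^t$ of solutions are exactly those with $\deg R<n$. In particular, both $Y$ and $zY$ lie in $\mathcal K$.

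Put

$$
\Theta(z)=z\prod_i\frac{z-a_i}{1-a_iz}.
$$

The $a_i$ are closed under conjugation, so $\Theta$ is a Blaschke product and $\Theta(e^{\mathrm i\theta})=e^{\mathrm i\Phi_\beta(\theta)}$. The equation $\Theta=-1$ has $n+1$ distinct solutions $w_j$ on the circle. They are closed under conjugation, and those with largest real part are $e^{\pm\mathrm i\theta_\beta}$.

For each solution $w$, the function $G_w(z)=(1+\Theta(z))/(1-\bar wz)$ is a nonzero member of $\mathcal K$. For $Z\in\mathcal K$,

$$
\langle Z,G_w\rangle=\frac1{2\pi\mathrm i}\oint\frac{Z(z)+Z(z)/\Theta(z)}{z-w}\,dz=Z(w).
$$

To see the last equality, enlarge the circle slightly, since the singularity at $w$ is removable. The first term gives $Z(w)$. The second has no poles outside the contour and is $O(z^{-2})$, so it contributes zero.

Since $G_{w_i}(w_j)=0$ for $i\ne j$, these functions form an orthogonal basis. With $c_j=\|G_{w_j}\|^{-2}$, Parseval's identity gives

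$$
\sum_ty_t^2=\sum_jc_j|Y(w_j)|^2,\qquad
\sum_ty_ty_{t+1}=\sum_jc_j|Y(w_j)|^2\operatorname{Re}w_j .
$$

The inequality follows. For equality, let $R$ be the monic polynomial vanishing at the $n-1$ nodes other than $e^{\pm\mathrm i\theta_\beta}$. It is real, and $y_0=R(0)\ne0$. ∎

**Lemma B.2 (Hiding the sign of the value).** *Let $h_j\in\mathbb R^2$ solve $q(S)h=0$. Suppose that for some $\beta\in(0,1)$ and $w\in\mathbb R^2$,*

$$
\sum_{j\ge0}\beta^j\langle h_j,h_{j+l}\rangle=\gamma^{-l}\quad(0\le l\le m),\qquad
\langle w,h_j\rangle=\gamma^{-j}\quad(0\le j<m).
$$

*Then for every $k$ there are two environments satisfying properties 1 and 3 of Theorem 4.4, with $|\phi|\le1$ and $\operatorname{Var}_\mu\phi\ge\beta^k/(C'k)$. Every window of at most $m$ transitions within a $k$-step rollout has the same law of features and rewards in both. The constant $C'$ does not depend on $k$.*

*Proof.* **A Gaussian process.** Let $Z_i\sim\mathcal N(0,\beta^{-i}I_2)$ be independent for all integers $i\le k$, and let $Z_i=0$ for $i>k$. For $t\ge0$, set

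$$
e_t=\sum_{i\le t}\langle h_{t-i},Z_i\rangle,\qquad
R_t=e_t-\gamma e_{t+1}+(\gamma-\beta/\gamma)\langle w,Z_{t+1}\rangle .
$$

For $s\le k$ and $0\le l\le m$, the hypothesis gives $\operatorname{Cov}(e_s,e_{s+l})=\beta^{-s}\gamma^{-l}$.

Let $R_t$ and $e_s$ belong to one window. If $s\le t$, then

$$
\operatorname{Cov}(R_t,e_s)=\beta^{-s}\big(\gamma^{s-t}-\gamma\cdot\gamma^{s-t-1}\big)=0 .
$$

If $s=t+1+j$ with $0\le j<m$, then

$$
\operatorname{Cov}(R_t,e_s)=\beta^{-t-1}\gamma^{-j}\big(\beta/\gamma-\gamma+(\gamma-\beta/\gamma)\big)=0 .
$$

So within a window every reward is uncorrelated with every feature.

**A bounded version.** The contribution of $(Z_i)_{i\le0}$ to $(e_t)$ solves a recurrence of order $n$. It is therefore a linear function of $n$ standard Gaussians. Each of $Z_1,\dots,Z_k$ uses two more. Thus every $e_t$ and $R_t$ is a linear form in a standard Gaussian vector $g\in\mathbb R^{n+2k}$.

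Replace $g$ by a uniform point on the sphere of radius $\sqrt{n+2k}$. All covariances are unchanged. Since $h$ is bounded, these forms have variance $O(\beta^{-k})$ uniformly in $t$. They are therefore bounded in absolute value by some $W$ with $W^2\le C'k\beta^{-k}$.

**The environments.** There is one action. The state $x_t$ consists of $t$ and the first $n+2\min(t,k)$ coordinates of $g$. New coordinates are drawn from their conditional law, which is symmetric. Let $\mu$ be the law of $x_0$, and set $\phi(x_t)=e_t/W$. Then $\operatorname{Var}_\mu\phi=W^{-2}$.

Unrevealed coordinates have conditional mean zero. Hence $P^j\phi(x_t)$ is the part of $e_{t+j}/W$ contributed by the revealed coordinates. As a sequence in $j$ it solves the recurrence, so $q(P)\phi=0$.

Give the two environments rewards $R_t/W$ and $-R_t/W$. Since $E[R_t/W\mid x_t]=(\phi-\gamma P\phi)(x_t)$, their value functions are $\phi$ and $-\phi$.

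**Indistinguishability.** Fix a window, and let $V\subseteq\mathbb R^{n+2k}$ be spanned by its feature forms. Its reward forms lie in $V^\perp$. The orthogonal map that fixes $V$ and negates $V^\perp$ preserves the law of $g$. It leaves the features unchanged and reverses all rewards, so the two window laws agree. ∎

**Lemma B.3 (Perturbation of covariances).** *Let $D_k$ be the law of a transition drawn with depth weights $\beta^t$, $t<k$, under the true dynamics. Let $D_\infty$ be its untruncated version. With probability at least $1-\delta$, for all $f,g\in\mathcal F$ and $F\in\{f(x),f(x'),r\}$,*

$$
\big|\widehat{\operatorname{Cov}}(F,g(x))-\operatorname{Cov}_{D_k}(F,g(x))\big|\le C\xi\,|F|_{\rm sp}|g|_{\rm sp},
$$

*where $|r|_{\rm sp}$ is read as $1$. The same holds for $D_\infty$ with $\xi+\beta^k$ in place of $\xi$. Both bounds hold over a finite class $\mathcal G$ with $d=\log(2|\mathcal G|)$.*

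*Proof.* Couple true and model rollouts maximally until they first differ. The first difference occurs at any given step with probability at most $\epsilon_m$. The transitions at depth $t$ therefore differ with probability at most $(t+1)\epsilon_m$. Averaging over $t$, the sampling law is within total variation $\epsilon_m/(1-\beta)$ of $D_k$. Also $D_{TV}(D_k,D_\infty)\le\beta^k$.

Shift and scale $F$ and $g$ into $[-1,1]$. Their covariance is a Lipschitz function of the means of $F$, $g$ and $Fg$. For a finite class, Hoeffding's inequality and a union bound finish the proof.

For $\mathcal F$, apply the same argument to a $1/4$-net of the unit ball of $|\cdot|_{\rm sp}$ modulo constants, which can be chosen with at most $9^d$ points. The supremum of a linear or bilinear form on the ball is at most twice its maximum on the net. Passing to complex functions changes only the constant. ∎
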